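\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Agnostic $Q$-learning in Deterministic Systems without Recursion:\\ A Short Proof of the Eluder Dimension Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of [Du, Lee, Mahajan and Wang, 2020] concerns deterministic systems whose optimal $Q$-function has optimality gap $\rho$ and lies within $\delta$ of a function class of Eluder dimension $\dim_E$. It states that $O(\dim_E)$ trajectories suffice to find an optimal policy when $\rho \ge 6\sqrt{2}\,\delta\sqrt{\dim_E}$. We prove this from the definitions and the triangle inequality, with no auxiliary lemma, by analyzing a non-recursive algorithm whose dataset is an Eluder sequence by construction. The argument has two further benefits:
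\begin{enumerate}
\item It gives the bound $\dim_E+1$ under the weaker condition $\rho \ge 8\delta\sqrt{\dim_E}$, with the same oracles and without knowledge of $\delta$.
\item It closes a gap in the original proof. The recursive algorithm analyzed there can need $H+1$ trajectories when $\dim_E=1$ and $\delta=0$, where $H$ is the horizon.
\end{enumerate}
The same reasoning recovers the companion results for linear functions and for stochastic rewards.
\end{abstract}

\section{Introduction}
When a state space is too large to enumerate, $Q$-learning has to generalize through a function class $\Fcal$. In deterministic systems this is well understood if $\Fcal$ contains the optimal $Q$-function $Q^*$: \citet{wen2013} bound the number of suboptimal episodes by the Eluder dimension of $\Fcal$. They asked what can be done in the agnostic setting, where $\Fcal$ only contains a function within $\delta$ of $Q^*$. Some restriction on $\delta$ is needed, since even linear classes can require exponentially many trajectories \citep{du2020good}.

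\citet{du2020agnostic} gave an answer in terms of the optimality gap $\rho$: if $\delta = O(\rho/\sqrt{\dim_E})$, then $O(\dim_E)$ trajectories are enough. Their proof studies a recursive exploration procedure. It combines an induction over levels with a separate bound on the size of the dataset, which in turn rests on a pigeonhole argument of \citet{russo2013}. In this paper we show that neither the recursion nor the pigeonhole argument is needed.

\subsection{Our Contributions}
We give a short proof of the main theorem of \citet{du2020agnostic}, in the following slightly stronger form.\footnote{Statement numbers and comments on that paper refer to its arXiv version of February 2020.}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Consider a deterministic system with optimality gap $\rho$, and a class $\Fcal$ containing a function uniformly within $\delta$ of $Q^*$. Let $\dim_E\ge 1$ be the Eluder dimension of $\Fcal$ at scale $\rho/4$. If $\rho \ge 8\delta\sqrt{\dim_E}$, then an algorithm given only $\Fcal$ and $\rho$ finds an optimal policy within $\dim_E+1$ trajectories.
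\end{theorem}

Theorems 1.1 and 5.1 of \citet{du2020agnostic} assert $O(\dim_E)$ trajectories, at the same scale $\rho/4$, with the larger constant $6\sqrt2$ in place of $8$. Like them, we allow arbitrary state spaces, action spaces and function classes, and we access $\Fcal$ only through least squares, greedy action selection and their Maximum Uncertainty Oracle.

The algorithm plays an uncertain action whenever there is one, and acts greedily otherwise. After each trajectory it stores only the last uncertain state-action pair, together with the reward collected from there on. This loop is not new: \citet{ke2026} use it under the assumption that the $Q$-function of \emph{every} policy can be approximated. Our observation is that it proves Theorem~\ref{thm:informal} almost immediately if ``uncertain'' is taken to mean ``$\rho/4$-independent of the stored pairs''. The definition of the Eluder dimension then counts the trajectories, and the gap makes every stored value exactly equal to $Q^*$.

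Our theorem is about a different algorithm from the original one. Some change is unavoidable, because the stated bound fails for the recursive algorithm as printed.

\begin{proposition}\label{prop:recursion}
For every horizon $H$ there are a deterministic system and a class $\Fcal$ with $\delta=0$ and $\dim_E(\Fcal,\rho/4)=1$ on which Algorithm 3 of \citet{du2020agnostic} needs at least $H+1$ trajectories.
\end{proposition}

The reason is that the recursion tests a pair before exploring below it and stores the pair afterwards. By then the dataset may have grown so that the pair is no longer uncertain. Theorem~\ref{thm:informal} shows that the claimed sample complexity is nevertheless achievable.

\subsection{Organization}
Section~\ref{sec:related} describes the earlier work on which we draw, and Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:general} contains the algorithm and the entire proof of the main theorem. Section~\ref{sec:linear} adapts the proof to ridge regression for linear functions, and Section~\ref{sec:conclusion} concludes. The appendices treat stochastic rewards and prove Proposition~\ref{prop:recursion}.

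\section{Related Work}\label{sec:related}
Separating known from unknown parts of an environment goes back to \citet{kearns2002} and \citet{brafman2002}, and was abstracted in the KWIK framework \citep{li2011}. \citet{li2010} reduce finite-horizon reinforcement learning to KWIK regression, and \citet{szita2011} study an agnostic version of KWIK for model-based learning. Our uncertainty test can be viewed as a KWIK regression rule.

For $Q^*\in\Fcal$, \citet{wen2013} show that each episode of their optimistic algorithm either is optimal or extends an Eluder sequence. Their analysis already singles out the last uncertain step of an episode. We obtain the same dichotomy for $\delta>0$. Their own agnostic guarantee is limited to state aggregation.

For misspecified linear models, \citet{vanroy2019} and \citet{lattimore2020} control the error by fitting on a small, well-chosen set of points. In particular, \citet{vanroy2019} use the fact that misspecification on $t$ points has Euclidean norm at most $\delta\sqrt t$, as we do. From \citet{du2020agnostic} we take the least-squares comparison in \eqref{eq:fit}, and the idea of using the gap to obtain exact labels from observed rewards.

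The closest algorithm to ours is Frozen Policy Iteration \citep[Algorithm 1]{ke2026}. It builds on local planning methods that restart when they meet an uncertain pair \citep{yin2022}. It chooses actions and stores pairs in the way described above, but it also keeps one dataset per level and freezes the policy at well-explored states so that old labels remain valid. If every $Q^\pi$ is sufficiently close to linear in $d$ features, it has $\widetilde O(d^2H^4/\varepsilon^2)$ episodes that are more than $\varepsilon$-suboptimal. Its extension to bounded Eluder dimension also makes an assumption on every $Q^\pi$, so these results do not imply Theorem~\ref{thm:informal}. We know of no earlier argument for that theorem other than the one of \citet{du2020agnostic}.

\section{Preliminaries}\label{sec:prelims}
\subsection{Notations}
A \emph{dataset} $Y$ is a finite list of triples $(s,a,y)$. We call $(s,a)$ a \emph{stored pair} and $y\in\mathbb{R}$ its \emph{label}. For a real function $g$ on state-action pairs, define the seminorm
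\[
\|g\|_Y=\Big(\sum_{(s,a,y)\in Y} g(s,a)^2\Big)^{1/2},
\]
which is zero if $Y$ is empty. Logarithms are natural.

\subsection{Episodic Reinforcement Learning}
A deterministic system has a state space $\Scal$ partitioned into levels $\Scal_1,\dots,\Scal_H$, an action space $\Acal$, an initial state $s_1\in\Scal_1$, and unknown transition and reward functions $P$ and $r$. In one \emph{trajectory}, for $h=1,\dots,H$, the agent sees $s_h\in\Scal_h$, picks $a_h$, receives $r_h=r(s_h,a_h)$, and moves to $s_{h+1}=P(s_h,a_h)$ if $h<H$. A policy is \emph{optimal} if it maximizes the total reward from $s_1$.

\subsection{$Q$-function, $V$-function and the Optimality Gap}
The optimal values are finite and satisfy the Bellman equations
\[
Q^*(s,a)=r(s,a)+V^*(P(s,a)),\qquad V^*(s)=\max_{a\in\Acal}Q^*(s,a),
\]
where the term $V^*(P(s,a))$ is omitted at level $H$. An action $a$ is \emph{optimal at $s$} if $Q^*(s,a)=V^*(s)$. Unrolling these equations along a trajectory shows that
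\begin{equation}\label{eq:bellman}
r_h+\dots+r_H=Q^*(s_h,a_h)\qquad\text{whenever $a_{h+1},\dots,a_H$ are optimal.}
\end{equation}

\begin{definition}[Optimality Gap]\label{def:gap}
The optimality gap $\rho$ is the infimum of $V^*(s)-Q^*(s,a)$ over all pairs $(s,a)$ in which $a$ is not optimal at $s$.
\end{definition}
We assume that $0<\rho<\infty$. As in \citet{du2020agnostic}, the agent is given $\rho$.

\subsection{Function Approximation and Eluder Dimension}
The agent is also given a class $\Fcal$ of real functions on $\Scal\times\Acal$.

\begin{definition}[Approximation Error]\label{def:error}
The class $\Fcal$ has approximation error at most $\delta$ if some $f^*\in\Fcal$ satisfies $|f^*(s,a)-Q^*(s,a)|\le\delta$ for all $(s,a)$.
\end{definition}

The next two notions are due to \citet{russo2013}.

\begin{definition}[$\epsilon$-dependence]\label{def:dep}
A state-action pair $x$ is $\epsilon$-dependent on pairs $x_1,\dots,x_m$ if, for all $f_1,f_2\in\Fcal$,
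\[
\sum_{i=1}^m \big(f_1(x_i)-f_2(x_i)\big)^2\le\epsilon^2\quad\Longrightarrow\quad |f_1(x)-f_2(x)|\le\epsilon .
\]
Otherwise $x$ is $\epsilon$-independent of them.
\end{definition}

\begin{definition}[Eluder Dimension]\label{def:eluder}
An Eluder sequence at scale $\epsilon$ is a sequence of state-action pairs in which, for some $\epsilon'\ge\epsilon$, each pair is $\epsilon'$-independent of those before it. The maximum length of such a sequence is denoted by $\dim_E(\Fcal,\epsilon)$.
\end{definition}

We write $D=\max\{1,\dim_E(\Fcal,\rho/4)\}$ and assume that $D$ is finite.\footnote{The original theorem must also be read with $\dim_E\ge1$. A class with one element has Eluder dimension $0$, so otherwise the hypothesis would place no restriction on $\delta$.}

\section{General Result}\label{sec:general}
\subsection{Algorithm and High-level Intuition}
Given the current dataset $Y$, call an action $a$ \emph{uncertain at $s$} if $(s,a)$ is $\rho/4$-independent of the pairs stored in $Y$. Algorithm~\ref{alg:main} runs one trajectory per round, and changes $Y$ only when the trajectory is over.

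An uncertain action may be a bad one, and a bad action spoils the observed reward-to-go of all earlier steps. It does not spoil its own, since $Q^*(s,a)$ asks for optimal play only after $a$. This is why we store the last uncertain pair and nothing else.

\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{set} $Y$ to be the empty list
\LOOP
\STATE \textbf{choose} $f\in\argmin_{g\in\Fcal}\sum_{(s,a,y)\in Y}(g(s,a)-y)^2$ \label{line:fit}
\STATE \textbf{run} one trajectory: at $s_h$, let $a_h$ be an uncertain action if there is one, and otherwise a greedy action $a_h\in\argmax_{a}f(s_h,a)$ \label{line:run}
\IF{no uncertain action was played}
\STATE \textbf{return} a policy $\pi$ with $\pi(s_h)=a_h$ for $h=1,\dots,H$
\ELSE
\STATE \textbf{append} $(s_h,a_h,r_h+\dots+r_H)$ to $Y$, where $h$ is the last step with $a_h$ uncertain at $s_h$ \label{line:store}
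\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:main}
Suppose that $\Fcal$ has approximation error at most $\delta$ and that $\rho\ge 8\delta\sqrt D$. Then Algorithm~\ref{alg:main} stops after at most $D+1$ trajectories, and the policy it returns is optimal.
\end{theorem}

\begin{proof}
Each stored pair is $\rho/4$-independent of those stored before it, so $|Y|\le D$ at all times by Definition~\ref{def:eluder}. Every round either stores a pair or returns. Hence there are at most $D+1$ rounds.

\medskip\noindent\textbf{Induction Hypothesis.} At the start of each round, $y=Q^*(s,a)$ for all $(s,a,y)\in Y$.

\medskip\noindent
This is vacuous in the first round. In a round where it holds, $f$ minimizes $\|g-Q^*\|_Y$ over $g\in\Fcal$, so
\begin{equation}\label{eq:fit}
\|f-f^*\|_Y\le\|f-Q^*\|_Y+\|f^*-Q^*\|_Y\le2\|f^*-Q^*\|_Y\le2\delta\sqrt D\le\rho/4 .
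\end{equation}
Let $s$ be a state with no uncertain action. By \eqref{eq:fit} and Definition~\ref{def:dep}, every action $a$ satisfies
\begin{equation}\label{eq:accurate}
|f(s,a)-Q^*(s,a)|\le|f(s,a)-f^*(s,a)|+\delta\le\rho/4+\delta\le 3\rho/8 .
\end{equation}
A greedy action $a$ at $s$ therefore has $V^*(s)-Q^*(s,a)\le3\rho/4<\rho$, so it is optimal by Definition~\ref{def:gap}.

Thus each action played in the round is uncertain or optimal. If none is uncertain, the returned policy is optimal. Otherwise all actions after the last uncertain one are optimal, so the new label equals $Q^*(s_h,a_h)$ by \eqref{eq:bellman}, and the hypothesis holds in the next round.
\end{proof}

This completes the proof of the main theorem. The following remarks compare it with the original.

\begin{remark}[What has been removed]
\citet{du2020agnostic} measure uncertainty over pairs of functions with $\|f_1-f_2\|_Y\le2\delta\sqrt{|Y|}$, a radius that changes with the dataset. To bound $|Y|$, their Lemma 5.2 counts the disjoint subsequences on which a stored pair depends. It bounds this count from above using the radius and from below using the proof of Proposition 3 of \citet{russo2013}, and then solves the resulting inequality for $|Y|$. With the radius fixed at $\rho/4$, the first sentence of our proof replaces all of this. The recursion and the separate cases for stored and unstored actions also disappear.
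\end{remark}

\begin{remark}[The same oracle suffices]
The Maximum Uncertainty Oracle $\mathsf{Oracle}(s,\beta,Y)$ of \citet{du2020agnostic} maximizes $|f_1(s,a)-f_2(s,a)|^2$ over $a\in\Acal$ and $f_1,f_2\in\Fcal$ subject to $\|f_1-f_2\|_Y^2\le|Y|\beta^2$. It reports the maximizing action and the maximum. Take $\beta=\rho/(4\sqrt{|Y|})$, or any $\beta$ if $Y$ is empty. Then the maximum exceeds $(\rho/4)^2$ exactly when $s$ has an uncertain action, and in that case the reported action is uncertain. So Line~\ref{line:run} needs one oracle call per step.
\end{remark}

\begin{remark}[Extrema need not be attained]
The original paper defines $\delta$ as an infimum over $\Fcal$. Its hypothesis $\rho\ge6\sqrt2\,\delta\sqrt D$ makes this infimum strictly less than $\rho/(8\sqrt D)$. Hence some $f^*$ has error at most $\rho/(8\sqrt D)$, and Theorem~\ref{thm:main} applies. Like the original, our pseudocode assumes that its optimizers exist, but this is not essential. In Line~\ref{line:fit}, any $f\in\Fcal$ with squared error at most $(\rho/8)^2$ gives $\|f-f^*\|_Y\le\rho/4$, and $f^*$ is one such function. In Line~\ref{line:run}, any action within $\rho/8$ of $\sup_a f(s_h,a)$ can serve as the greedy one, since $3\rho/4+\rho/8<\rho$.
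\end{remark}

\begin{remark}[Arbitrary initial states]
The proof does not use that $s_1$ is the same in every round. If an adversary picks the initial states and the loop is continued instead of returning, then at most $D$ episodes contain a suboptimal action. This is the form of the guarantee of \citet{wen2013} for $Q^*\in\Fcal$.
\end{remark}

\section{Algorithm for Linear Functions}\label{sec:linear}
Theorem~\ref{thm:main} applies to linear classes as it stands. Theorem 4.1 of \citet{du2020agnostic} treats them separately, using ridge regression and an explicit test. We recover its guarantee under the same hypothesis by placing those two ingredients in our loop.

Let $\phi:\Scal\times\Acal\to\mathbb{R}^d$ satisfy $\|\phi(s,a)\|_2\le1$. Suppose that some $\theta$ with $\|\theta\|_2\le1$ has $|\theta^\top\phi(s,a)-Q^*(s,a)|\le\delta$ for all $(s,a)$. In this section values are normalized to $[0,1]$, so $\rho\le1$ and $L:=16/\rho^2\ge16$. Write $\phi_1,\dots,\phi_m$ and $y_1,\dots,y_m$ for the stored features and labels, and let $C=L^{-1}I+\sum_i\phi_i\phi_i^\top$. Modify Algorithm~\ref{alg:main} by calling $a$ uncertain at $s$ if $\phi(s,a)^\top C^{-1}\phi(s,a)>1$, and by taking $f(s,a)=\phi(s,a)^\top C^{-1}\sum_i\phi_iy_i$.

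\begin{theorem}
If $\rho\ge4\delta(\sqrt{2d\log L}+1)$, then the modified algorithm stops after at most $3d\log L+1$ trajectories, and the policy it returns is optimal.
\end{theorem}

\begin{proof}
We count rounds by the standard determinant argument, as in the original. Storing a feature $\phi$ multiplies $\det C$ by $1+\phi^\top C^{-1}\phi>2$, while $\det C\le(\operatorname{tr}C/d)^d\le(L^{-1}+m/d)^d$. So $x=m/d$ satisfies $2^x\le1+Lx$. The function $(2^x-1)/x$ is increasing, and at $x=3\log L$ it is at least $(L^2-1)/(3\log L)>L$. Hence $m\le3d\log L$.

Assume as before that the labels are exact, so that $y_i=\theta^\top\phi_i+b_i$ with $|b_i|\le\delta$. If $a$ is not uncertain at $s$, then $u=C^{-1}\phi(s,a)$ satisfies $u^\top Cu\le1$. By Cauchy--Schwarz,
\[
|f(s,a)-\theta^\top\phi(s,a)|=\Big|\sum_i b_i\,u^\top\phi_i-L^{-1}u^\top\theta\Big|\le\sqrt{u^\top Cu}\,\sqrt{m\delta^2+L^{-1}} .
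\]
The hypothesis gives $m\delta^2\le\frac32(\rho/4)^2$ and $\delta\le\rho/12$. Therefore
\[
|f(s,a)-Q^*(s,a)|\le\sqrt{5/2}\cdot\rho/4+\rho/12<\rho/2 .
\]
Greedy actions are thus optimal at states with no uncertain action, and the last paragraph of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have proved that $\dim_E+1$ trajectories suffice for agnostic $Q$-learning in deterministic systems when $\rho\ge8\delta\sqrt{\dim_E}$. Storing only independent pairs keeps the dataset small. On a small dataset the approximation error cannot accumulate enough to hide the gap, and the gap in turn keeps every label exact.

\appendix
\section{Extension to Stochastic Rewards}
Keep the transitions deterministic and the initial state fixed. Let the rewards be random, nonnegative, independent across trajectories, and of total at most $1$ along any path. The quantities $Q^*$, $V^*$ and $\rho$ now refer to mean rewards.

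\subsection{Algorithm}
Fix $\delta_r>0$ and $p\in(0,1)$, and let $n=\lceil\log(2D/p)/(2\delta_r^2)\rceil$. In Line~\ref{line:store} of Algorithm~\ref{alg:main}, replay $a_1,\dots,a_H$ in $n$ fresh trajectories, and use the average of $r_h+\dots+r_H$ over these replays as the label.

\subsection{Analysis}
\begin{theorem}
Suppose that $\Fcal$ has approximation error at most $\delta$ and that $\rho\ge8(\delta+\delta_r)\sqrt D$. Then the modified algorithm uses at most $D(n+1)+1$ trajectories, and with probability at least $1-p$ the policy it returns is optimal.
\end{theorem}

Under the original condition $\rho\ge6\sqrt2\,\delta\sqrt D$ we may take $\delta_r=\rho/(150\sqrt D)$. This gives $O(D^2\rho^{-2}\log(2D/p))$ trajectories, with no dependence on $H$.

\begin{proof}
The bound $|Y|\le D$ does not involve the labels, so it still holds and gives the trajectory count.

By the inequality of \citet{hoeffding1963}, an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\delta_r$ with probability at most $2e^{-2n\delta_r^2}\le p/D$. Apply this to each label, conditionally on the history before its replays, and take a union bound. With probability at least $1-p$, every label is within $\delta_r$ of the mean reward-to-go of the actions replayed.

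On this event, repeat the induction of Theorem~\ref{thm:main} with the hypothesis that $|y-Q^*(s,a)|\le\delta_r$ for all $(s,a,y)\in Y$. The vector of residuals of $f^*$ on $Y$ has Euclidean norm at most $(\delta+\delta_r)\sqrt D\le\rho/8$, and hence so does that of the minimizer $f$. Thus $\|f-f^*\|_Y\le\rho/4$, inequality \eqref{eq:accurate} holds, and each action played is uncertain or optimal. If none is uncertain, the returned policy is optimal. Otherwise \eqref{eq:bellman}, applied to mean rewards, shows that the new label is within $\delta_r$ of $Q^*(s_h,a_h)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:recursion}}
Algorithm 3 of \citet{du2020agnostic} starts with an empty global dataset $Y$ and calls $\mathsf{Explore}(s_1)$. The call $\mathsf{Explore}(s)$ does the following, with the recursive terms omitted at level $H$.
\begin{enumerate}
\item While $\mathsf{Oracle}(s,2\delta,Y)$ reports an action $a$ with a maximum above $|\rho/2-\delta|$, it computes $y=r(s,a)+\mathsf{Explore}(P(s,a))$ and then adds $(s,a,y)$ to $Y$.
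\item It fits $f$ to $Y$ by least squares, picks a greedy action $a$, and returns $r(s,a)+\mathsf{Explore}(P(s,a))$.
\end{enumerate}
The constraint in the oracle is void while $Y$ is empty.

\begin{proof}[Proof of Proposition~\ref{prop:recursion}]
Take the binary tree with $\Acal=\{0,1\}$ and $\Scal_h=\{0,1\}^{h-1}$, where $P(s,a)$ appends $a$ to the string $s$. Let $r(s,a)=(1-a)/H$. Total rewards lie in $[0,1]$, action $0$ is optimal everywhere, and $\rho=1/H$. Let $\Fcal=\{Q^*,g\}$ with $g(s,a)=Q^*(s,a)+a$, so that $\delta=0$. A pair is $\epsilon'$-independent of its predecessors exactly when $\epsilon'<1$, its action is $1$, and no predecessor has action $1$. Hence $\dim_E(\Fcal,\rho/4)=1$.

While $Y$ is empty, the oracle reports action $1$ with maximum $1>\rho/2$ at every state. So the $H$ nested calls at the states $1^{h-1}$, for $h=1,\dots,H$, all enter their while loops before anything is stored. The deepest call then stores $(1^{H-1},1,0)$, whose label is correct.

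From that moment the constraint forces $f_1=f_2$, so the oracle always reports $0$. As long as the labels are correct, least squares selects $Q^*$ and every new action chosen is $0$, so the next label is correct too. As the recursion unwinds, the call at $1^{h-1}$ therefore stores its pending triple and then follows action $0$ from $1^{h-1}$ down to level $H$.

Altogether the algorithm reads the final rewards of the $H+1$ action sequences $1^k0^{H-k}$, for $k=0,\dots,H$. These rewards belong to distinct state-action pairs at level $H$, and a trajectory visits only one such pair. So $H+1$ trajectories are needed, even if all past observations are cached.
\end{proof}

In this example the recursive algorithm ends with $|Y|=H$, whereas Lemma 5.2 of \citet{du2020agnostic}, as used in their proof, asserts $|Y|\le18$. Algorithm~\ref{alg:main} plays $1^H$, then $0^H$, and stops.

\end{document}
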